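# An Efficient Bicriteria Approximation Scheme for Joint Chance Constraints with Monotone Tree Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint chance constraints $P(\xi\le y)\ge 1-\tau$ with arbitrarily many dependent rows. We assume that $\xi$ is generated along a known tree by monotone random maps of a scalar state or, more generally, by maps of a fixed-dimensional state under which preimages of orthants are orthants. This covers stochastically monotone Markov chains, loads in tree networks with independent demands, and regime-switching cumulative demands. The distribution is otherwise arbitrary and is accessed only through a sample of the states. The cost is a sum of nonnegative single-variable terms and nonnegative submodular terms on the tree edges. We find a solution with cost at most $1+\varepsilon$ times the optimum and violation probability at most $(1+\varepsilon)\tau$. The running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size and $1/\tau$. The scheme yields an approximate separation algorithm for the convex hull of the feasible $y$. Under standard complexity hypotheses, the monotonicity assumption cannot be dropped and the dependence on $1/\varepsilon$ cannot be polynomial.

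**Key words:** Chance constraints, mixing sets, approximation schemes, monotone Markov chains, tree networks, blending.

## 1. Introduction

A planner who must meet random requirements $\xi_1,\dots,\xi_d$ simultaneously with high probability faces the problem

$$\min\ c(y)\quad\text{s.t.}\quad R(y):=P(\xi\not\le y)\le\tau. \tag{1}$$

We call $y$ a *plan* and $R(y)$ its *risk*. The usual approach replaces $\xi$ by sampled scenarios $\mathbf h^1,\dots,\mathbf h^n$ and solves a mixed-integer program. For arbitrary scenarios this program is strongly NP-hard (Luedtke et al., 2010). In applications, however, requirements often accumulate over time or along a network. In this paper, we show that such structure leads to a bicriteria approximation scheme, however many rows there are and however slowly their correlations decay.

Two special cases of (1) are classical. The constraint is separable after taking logarithms when the rows are independent (Miller and Wagner, 1965), and it is convex when $\xi$ is log-concave (Prékopa, 1973). For discrete distributions, Sen (1992) and Dentcheva et al. (2000) work with the convex hull of the feasible plans. Linear optimization over this hull is again an instance of (1).

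A second line of work strengthens the scenario formulation through its mixing sets (Luedtke et al., 2010, Küçükyavuz, 2012, Abdi and Fukasawa, 2016, Zhao et al., 2017, Kılınç-Karzan et al., 2022, Davarnia and Rahimian, 2025). Our starting point is Küçükyavuz (2012). That paper gives a compact linear program for many rows when all rows rank the scenarios in the same order. It asks how to choose proportions for blending rows in general, and it reports good computational results on cumulative demands. Cumulative demands do not rank the scenarios in one order, but a larger value in one row makes the next row stochastically larger. We show that this weaker property suffices for approximate optimization and separation.

For general distributions, rounding a linear relaxation loses a factor $1/(1-\delta)$ in cost and $1/\delta$ in risk, so the two factors cannot both approach one. See Hayrapetyan et al. (2005) for this trade-off, and Swamy (2011) for related results with sampled distributions. Li and Yuan (2013) give approximation schemes for a threshold probability of a single sum of independent variables. Joint constraints on cumulative demands have been treated by valid inequalities (Liu and Küçükyavuz, 2018) and by partial sampling (Gicquel and Cheng, 2018). We know of no published approximation scheme for (1) on monotone Markov chains or on tree networks.

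Our main result, Theorem 2, makes both factors $1+\varepsilon$ for the distributions and costs defined in Section 2. The degree of the polynomial in the running time does not depend on $\varepsilon$. The idea is to cut the tree into a bounded number of pieces, each responsible for a small share of the optimal risk. The effect of all other rows on a piece is captured by one of boundedly many reweightings of the scenarios. We round a linear relaxation on each piece. The factor $1/\delta$ then applies only to a small share of the risk, and the rounding errors of different pieces cancel.

**Outline.** Section 2 defines the model and reviews threshold rounding. Section 3 states the main theorem and the algorithm. Section 4 analyzes the dependence across an arc, and Section 5 proves the guarantee. Section 6 treats continuous decisions and blending. Section 7 gives lower bounds, and Section 8 concludes.

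## 2. Monotone trees arising in chance-constrained programming

### 2.1. Right-hand sides

An *orthant* of $\mathbb R^r$ is a product of $r$ down-closed subsets of $\mathbb R$. In particular, $\emptyset$ and $\mathbb R^r$ are orthants, and an intersection of orthants is an orthant.

**Definition 1.** Let $T$ be a tree on $V=\{1,\dots,d\}$ with degrees at most three and arbitrarily oriented edges. Let $U_v$, $v\in V$, be independent random elements. Define *states*

$$Z_v=f_v\big((Z_u)_{u\to v},\,U_v\big)\in S_v\subseteq\mathbb R^r,$$

where $f_v$ and $S_v$ are measurable, and let $\xi_v$ be the first coordinate of $Z_v$. We call $\xi$ a *monotone tree of width $r$* if the following holds for each arc $u\to v$. Whenever the other arguments of $f_v$ are fixed, the preimage of every orthant under $z_u\mapsto f_v$ is the intersection of $S_u$ with an orthant.

For $r=1$ it suffices that $f_v$ be nondecreasing in each incoming state. A vertex that should carry no constraint is called *auxiliary* and is given $y_v=+\infty$. Auxiliary vertices can copy a state or hold a partial sum. In this way, branchings and sums of any degree reduce to degree three.

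**Example 1.** The following are monotone trees.

(a) Stochastically monotone Markov chains on $\mathbb R$ (Daley, 1968) have width one, with $f_t$ the conditional quantile function. Examples are cumulative independent demands, queue workloads, reservoir contents, and first-order autoregressions with nonnegative coefficients.

(b) In a rooted network with independent demands, let $\xi_v$ be the total demand in the subtree of $v$. This has width one, with arcs directed toward the root.

(c) Suppose that each row is a nondecreasing function of one common scalar factor and also depends on its own independent noise. This has width one. Identically ranked scenarios are the case without noise.

(d) In dimension $r$, the condition holds if every coordinate of $f_v$ is a maximum of nondecreasing functions of single coordinates of $z_u$. This includes completion times in an $r$-machine flow line with independent jobs. It also includes two-sided constraints on a random walk $x$, through the state $(x,-x)$.

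(e) Let cumulative demand $x\ge0$ be driven by an arbitrary Markov chain on $k$ regimes. Use the state $(x,z_1,\dots,z_k)$, where $z_j=x$ for the current regime and $z_j=-1$ otherwise. On these states, orthants are exactly the conditions that $x$ lie in a down-closed set depending on the regime. Preimages have the same form, so the width is $k+1$. □

### 2.2. Costs

Each $y_v$ is chosen from a finite list $Y_v\subset\mathbb R\cup\{+\infty\}$. Let $m=\sum_v|Y_v|$. A cost is *admissible* if

$$c(y)=\sum_{v\in V}c_v(y_v)+\sum_{u\to v}c_{uv}(y_u,y_v),$$

where all terms are nonnegative rational tables and each $c_{uv}$ is submodular:

$$c_{uv}(a,b)+c_{uv}(a',b')\le c_{uv}(a,b')+c_{uv}(a',b)\qquad(a<a',\ b<b').$$

The terms $c_v$ may include fixed charges and economies of scale. Nonnegative convex functions of $y_v-y_u$ are allowed as edge terms, so bounds on $y_v-y_u$ can be enforced by large convex penalties. Capacitated lot-sizing with convex production costs is therefore covered. Setup costs on $y_v-y_u$ are not covered.

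### 2.3. Threshold rounding

For $C\subseteq V$ and a plan on $C$, let $F_C$ be the indicator that $\xi_v>y_v$ for some $v\in C$. In that case we say that $C$ *fails*. Fix the values of $y$ at the neighbors of $C$, and let $c_C$ be the sum of the cost terms that involve a vertex of $C$. Absorb each edge term leaving $C$ into the term $c_v$ of its endpoint in $C$.

Given scenario weights $w_i\ge0$, let

$$\varphi(y_C)=\frac1n\sum_{i=1}^n w_i\,\mathbf 1\{h_{vi}>y_v\text{ for some }v\in C\}.$$

For a budget $b$, consider the linear program

$$\begin{aligned}
\min\quad&\sum_{v\in C}\sum_a c_v(a)x_v(a)+\sum_{u\to v\text{ in }C}\ \sum_{a,a'}c_{uv}(a,a')x_{uv}(a,a')\\
\text{s.t.}\quad&x_v\text{ is a probability vector on }Y_v,\\
&x_{uv}\ge0\text{ has marginals }x_u\text{ and }x_v,\\
&z_i\ge\textstyle\sum_{a<h_{vi}}x_v(a)\qquad(v\in C,\ 1\le i\le n),\\
&\textstyle\frac1n\sum_iw_iz_i\le b.
\end{aligned}\tag{2}$$

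This is a version of the extended mixing formulation of Luedtke et al. (2010). The following rounding argument is standard.

**Proposition 1.** *Suppose that some plan $y^*_C$ has $\varphi(y_C^*)\le b$. An optimal solution of (2) yields a random plan $y_C$, taking at most $m$ values, with $E\,\varphi(y_C)\le b$ and $E\,c_C(y_C)\le c_C(y_C^*)$.*

*Proof.* The plan $y_C^*$ gives a feasible solution of (2) with value $c_C(y_C^*)$. Draw one $\lambda$ uniformly from $(0,1]$, and let $y_v$ be the least $a$ with $\sum_{a'\le a}x_v(a')\ge\lambda$. At most $m$ plans arise. Scenario $i$ fails only if $\lambda\le z_i$, so $E\varphi\le b$.

Each $y_v$ has law $x_v$. The law of $(y_u,y_v)$ is the northwest-corner coupling of $x_u$ and $x_v$, which minimizes every submodular cost among all couplings (Hoffman, 1963). Hence the expected cost is at most the value of (2). □

## 3. Proposed approximation scheme

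We write $\hat P$, $\hat E$ and $\hat R$ for probability, expectation and risk under the empirical distribution of the sample. The symbols $P$, $E$ and $R$ refer to the true distribution. Throughout, $r$ is fixed.

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\tau,\zeta\in(0,1)$ be rational. There are a number*

$$n_0=O\!\left(\varepsilon^{-40r-10}\,\tau^{-1}\big(d\log(2/\tau)+\log(1/\zeta)\big)\right)$$

*and a deterministic algorithm with the following property. Let $\xi$ be a monotone tree of width $r$, and draw $n\ge n_0$ independent copies of $(Z_v)_{v\in V}$. With probability at least $1-\zeta$, the following holds simultaneously for all lists and all admissible costs.*

*If some plan $y^*$ has $\min\{R(y^*),\hat R(y^*)\}\le\tau$, then the algorithm returns a plan $y$ such that, for every such $y^*$,*

$$c(y)\le(1+\varepsilon)\,c(y^*),\qquad \max\{R(y),\hat R(y)\}\le(1+\varepsilon)\tau. \tag{3}$$

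*The algorithm receives the sample, the directed tree, the lists, the costs, $\varepsilon$ and $\tau$. Its running time is*

$$2^{O(\varepsilon^{-10r}\log(2/\varepsilon))}\,(n+L)^{O(1)},$$

*where $L$ is the size of the input other than the sample.*

Thus the algorithm approximately solves both (1) and its sample approximation. It does not use the maps $f_v$, and it uses sampled values only in comparisons.

### 3.1. Parameters and the sample

Set

$$\delta=\frac1{\lceil5/\varepsilon\rceil},\quad K=\frac{72}{\delta^4},\quad\gamma=\frac{\delta}{60K},\quad\eta=\frac{\gamma}{412r},\quad\kappa=\Big(\frac3{\eta^2}\Big)^r,\quad\theta=\frac{\eta}{\kappa^2}.$$

Consider all events

$$H=\{Z_u\in Q,\ Z_{u'}\in Q',\ \xi\not\le y\},$$

where $Q,Q'$ are products of intervals and $y\in[-\infty,\infty]^d$. By Sauer's lemma, they have at most $d^2(s+1)^{4r}(es/d)^d$ traces on $s\ge d$ points. Their VC dimension is therefore $O(d)$.

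Li et al. (2001) prove the following for a class of VC dimension $D$. A sample of size $O(\alpha^{-2}\tau^{-1}(D\log(2/\tau)+\log(1/\zeta)))$ satisfies $|\hat P-P|\le\alpha(\hat P+P+\tau)$ on the whole class with probability at least $1-\zeta$. Taking $\alpha=\theta/3$ gives the stated $n_0$ and

$$|\hat P(H)-P(H)|\le\theta\,(P(H)+\tau)\quad\text{for all }H. \tag{4}$$

From now on, the sample is fixed and satisfies (4).

### 3.2. Cells

For a vertex $u$ and a coordinate $j$, sort the sampled values of $Z_{uj}$ as $a_1\ge\dots\ge a_n$. Let $s=\lceil\eta\tau n\rceil$ and $k=\min\{\eta^{-2},\lfloor n/s\rfloor\}$. Partition $\mathbb R$ into the points $a_s,a_{2s},\dots,a_{ks}$ and the remaining open intervals. The products of these sets over $j$ are the *cells* of $u$. There are at most $\kappa$ cells.

For an arc $e$ with tail $u$, let $Q_e$ be the random cell that contains $Z_u$.

### 3.3. Candidates

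A *cluster* is a connected set $C\subseteq V$ with at most two boundary arcs $e_1,e_2$. A *weighting* of $C$ assigns to each boundary arc $e_j$ a function $g_j$ from the cells of its tail to $\{0,\eta,2\eta,\dots,1\}$. If an arc is absent, its factor is $1$. A weighting defines scenario weights, and hence

$$\varphi(y_C)=\hat E\big[F_C\,g_1(Q_{e_1})\,g_2(Q_{e_2})\big].$$

Solve (2) for every cluster, every choice of values at its neighbors, every weighting, and every $b\in\{\gamma\tau,2\gamma\tau,\dots,\tau\}$. Whenever (2) is feasible, record all plans obtained by threshold rounding. These are the *candidates* of the cluster.

A *part* is a cluster or a single vertex. Every value in $Y_v$ is a candidate of the part $\{v\}$.

### 3.4. Combining the candidates

Root $T$ at a leaf, without regard to the orientation. The words parent, child and ancestor refer to this rooting, and $T_v$ is the subtree of $v$. We use a dynamic program with trimmed lists, in the manner of Ibarra and Kim (1975).

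Process the vertices from the leaves upward. Form a set $\mathcal A(v)$ of plans on $T_v$ by combining, in all possible ways,

- a candidate of a part whose top vertex is $v$, and
- a member of $\mathcal L(w)$ for each of the at most two subtrees $T_w$ hanging below that part.

Suppose that $v$ is not the root, and let $e$ be the arc between $v$ and its parent. Discard the plans with $\hat EF_{T_v}>3\tau$. The *signature* of a remaining plan consists of $y_v$ and the integers

$$\big\lfloor \hat E[F_{T_v}\mathbf 1\{Q_e=Q\}]/(\theta\tau)\big\rfloor,\qquad Q\text{ a cell}.$$

For each signature, keep in $\mathcal L(v)$ one plan that minimizes the cost terms inside $T_v$.

At the root, return a cheapest plan of $\mathcal A(v)$ with $\hat R\le(1+4\delta)\tau$, if there is one.

There are $O(d^2)$ clusters. Each has at most $m^2$ choices of neighboring values, $(1+1/\eta)^{2\kappa}$ weightings and $1/\gamma$ budgets. Each vertex has at most $m(1+3/\theta)^\kappa$ signatures. As $\eta=\Theta(\varepsilon^5)$ and $\kappa=O(\varepsilon^{-10r})$, the running time is as stated. It remains to prove (3).

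## 4. Dependence across an arc

In this section, we show that a weighting captures the effect of the rest of the tree on a cluster. An orthant *cuts* a cell if it contains some but not all of the cell.

**Lemma 3.** *If an orthant $X$ satisfies $P(Z_u\notin X)<\tau/(2\eta)$, then the cells of $u$ cut by $X$ have total probability at most $3r\eta\tau$.*

*Proof.* Fix a coordinate $j$. Every open interval of the partition, except possibly the lowest, contains at most $s-1<\eta\tau n$ sampled values. By (4), its probability is at most $(\eta+\theta)\tau/(1-\theta)\le3\eta\tau$. The same holds for the lowest interval if $k=\lfloor n/s\rfloor$.

Otherwise $k=\eta^{-2}$, and the complement of the lowest interval has empirical probability at least $\tau/\eta$. By (4), its true probability is at least $\tau/(2\eta)$. The hypothesis then forces the $j$th factor of $X$ to contain the lowest interval.

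The $j$th factor of $X$ splits at most one member of the partition. That member is not a single point, so it has probability at most $3\eta\tau$. Every cut cell is split in some coordinate, and the claim follows by summing over $j$. □

Deleting an arc $e=(u\to w)$ leaves a *tail side* $V^-\ni u$ and a *head side* $V^+\ni w$. Let $U^-$ and $U^+$ be the corresponding families of noise variables. They are independent, and all states on $V^-$ are functions of $U^-$.

**Lemma 4.** *Fix a plan on $C\subseteq V^+$ and a value of $U^+$. There is an orthant $X$ such that $F_C=\mathbf 1\{Z_u\notin X\}$.*

*Proof.* Let $v\in C$. If there is no directed path from $u$ to $v$, then $U^+$ determines $Z_v$. The constraint at $v$ then corresponds to the orthant $\emptyset$ or $\mathbb R^r$.

Otherwise the directed path is unique. Any other arc entering it after $u$ comes from a vertex of $V^+$ that cannot be reached from $u$, because $T$ is a tree. The state of that vertex is determined by $U^+$. We may therefore pull the orthant $\{z:z_1\le y_v\}$ back along the path, using Definition 1 at each arc. Let $X$ be the intersection of the resulting orthants over $v\in C$. □

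For a random variable $W$, write $\overline W=E[W\mid Q_e]$, with value zero on cells of probability zero. The next lemma allows us to replace a failure indicator by its cell averages. Its role resembles that of the weak regularity lemma of Frieze and Kannan (1999), with the partition given here by quantiles.

**Lemma 5.** *Let $W$ be a function of $U^-$ and $G$ a function of $U^+$, both with values in $[0,1]$. Let $F=F_C$ for a plan on some $C\subseteq V^+$. If $EW\le8\tau$ and $EF\le8\tau$, then*

$$\big|E[(W-\overline W)\,G\,F]\big|\le\Delta:=(3r+128)\eta\tau. \tag{5}$$

*Moreover,*

$$\big|E[W(F-\overline F)]\big|\le\Delta. \tag{6}$$

*Proof.* Let $\pi$ be the law of $Z_u$. Condition on $U^+$, and take $X$ from Lemma 4. Now $G$ is constant, and the joint law of $(W,\overline W,Z_u)$ is unchanged.

The difference $W-\overline W$ integrates to zero on each cell and has absolute value at most one. Thus only cut cells contribute to (5). If $\pi(X^c)<\tau/(2\eta)$, Lemma 3 bounds the conditional expectation by $3r\eta\tau$ in absolute value.

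In all cases, the conditional expectation is a difference of two numbers in $[0,8\tau]$. Since $E\,\pi(X^c)=EF\le8\tau$, Markov's inequality shows that $\pi(X^c)\ge\tau/(2\eta)$ with probability at most $16\eta$. This proves (5). Inequality (6) follows with $G=1$, because $E[\overline WF]=E[W\overline F]$. □

For a plan $y$ and a cluster $C$, define the *added risk* of a plan $y'_C$ as

$$\psi(y'_C)=P(C\text{ fails under }y'_C,\ V\setminus C\text{ does not fail under }y).$$

Replacing $y_C$ by $y_C'$ changes the risk by exactly $\psi(y'_C)-\psi(y_C)$.

**Proposition 6.** *Let $R(y)\le2\tau$ and let $C$ be a cluster. There is a weighting of $C$ such that*

$$|\varphi(y'_C)-\psi(y'_C)|\le\gamma\tau$$

*for every plan $y'_C$ that satisfies $EF_C\le6\tau$ or $\varphi(y'_C)\le\tau$.*

*Proof.* Let $O_j$ be the component of $V\setminus C$ incident to $e_j$, and let $F_j$ be its failure indicator under $y$. Put $s_j=1-E[F_j\mid Q_{e_j}]$. If $e_j$ is absent, put $F_j=0$ and $s_j=1$, and omit its step below. Obtain $g_j$ by rounding $s_j$ up to a multiple of $\eta$.

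Let $F$ be the failure indicator of $y'_C$. Summing (4) over at most $\kappa^2$ pairs of cells gives

$$|\varphi(y'_C)-E[Fg_1g_2]|\le\eta\,(EF+\tau). \tag{7}$$

Also $E[1-g_1g_2]\le EF_1+EF_2\le4\tau$. Hence $\varphi(y'_C)\le\tau$ implies $EF\le5\tau+\eta(EF+\tau)$, and so $EF\le6\tau$. We may therefore assume that $EF\le6\tau$.

Call $e_j$ *incoming* if it points into $C$, and *outgoing* otherwise. Number the arcs so that incoming arcs come first. Starting from $\psi(y'_C)=E[F(1-F_1)(1-F_2)]$, we make two replacements.

*First, replace $1-F_1$ by $s_1$.*

- If $e_1$ is outgoing, apply (6) with $W=F(1-F_2)$ and the indicator $F_1$. The error is at most $\Delta$.
- If $e_1$ is incoming, write $F(1-F_2)=F'-F_2$, where $F'$ indicates failure of $C\cup O_2$ and $EF'\le8\tau$. Apply (5) with $W=F_1$ and $G=1$ to each of $F'$ and $F_2$. The error is at most $2\Delta$.

*Second, replace $1-F_2$ by $s_2$.*

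- If $e_2$ is outgoing, apply (6) with $W=Fs_1$ and the indicator $F_2$.
- If $e_2$ is incoming, then so is $e_1$. Hence $s_1$ depends only on the noise in $O_1$, which lies on the head side of $e_2$. Apply (5) with $W=F_2$, $G=s_1$ and the indicator $F$.

The second error is at most $\Delta$ in both cases. Thus $|\psi(y'_C)-E[Fs_1s_2]|\le3\Delta$. Rounding the weights contributes at most $2\eta EF\le12\eta\tau$, and (7) contributes at most $7\eta\tau$. The total is at most $(9r+403)\eta\tau\le\gamma\tau$. □

## 5. Proof of the approximation guarantee

Throughout this section, $y^*$ is a plan with

$$R(y^*)\le(1+\delta)\tau. \tag{8}$$

By (4), every plan $y^*$ in Theorem 2 satisfies (8).

### 5.1. Dividing the risk

**Lemma 7.** *There is a set $M$ of fewer than $4K$ vertices such that the components of $T-M$ are clusters $C_1,\dots,C_s$, with $s\le8K$, and can be ordered so that, under $y^*$,*

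$$P\big(C_j\text{ fails},\ M\cup C_{j+1}\cup\dots\cup C_s\text{ does not fail}\big)\le\tau/K\quad\text{for all }j. \tag{9}$$

*Proof.* Start with $D=\emptyset$. Call $v$ *heavy* if $P(T_v\text{ fails},\ D\text{ does not fail})>\tau/K$. While a heavy vertex exists, choose one with no heavy proper descendant. Mark this vertex $v$, record the nonempty sets $T_w\setminus D$ for its children $w$, and add $T_v$ to $D$. At the end, record $V\setminus D$ if it is nonempty.

Each iteration increases $P(D\text{ fails})$ by more than $\tau/K$, so fewer than $2K$ vertices are marked. The recorded sets are the components left by deleting the marked vertices. Each recorded set $A$ satisfies $P(A\text{ fails},\ D\text{ does not fail})\le\tau/K$ for the set $D$ at the time it was recorded.

Let $M$ be the closure of the marked set under lowest common ancestors. This at most doubles its size, so $|M|<4K$. As degrees are at most three, $T-M$ has at most $2|M|+1\le8K$ components.

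A component has at most one edge to a parent outside it. It also has at most one edge to a child outside it, since two such children would be in $M$ and would have their lowest common ancestor in the component. Hence each component is a cluster.

Each component lies in a recorded set. List the components in reverse order of the iterations in which these sets were recorded. The set $D$ associated with $C_j$ is then contained in $M\cup C_{j+1}\cup\dots\cup C_s$, and (9) follows. □

### 5.2. Exchanging clusters

**Proposition 8.** *There is a plan $y^\circ$ that agrees with $y^*$ on $M$, is a candidate on each $C_j$, and satisfies*

$$c(y^\circ)\le\frac{c(y^*)}{(1-\delta)^2},\qquad R(y^\circ)\le R(y^*)+(\delta+24K\gamma)\tau.$$

*Proof.* We construct random plans $y^0=y^*,y^1,\dots,y^s$. In this proof, $\mathbb E$ refers to the randomness of the construction.

If $R(y^{j-1})>2\tau$, the construction has *stopped*, and we set $y^j=y^{j-1}$. Otherwise, take the weighting of $C=C_j$ that Proposition 6 provides for $y^{j-1}$. Only $C_1,\dots,C_{j-1}$ have been changed, so (9) gives $\psi^*:=\psi(y_C^*)\le\tau/K$. Let $b$ be the least positive multiple of $\gamma\tau$ that is at least $\varphi(y^*_C)$. Then

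$$b\le\psi^*+2\gamma\tau\le2\tau/K.$$

Use the values of $y^*$ at the neighbors of $C$, all of which are in $M$. Take the random candidate of Proposition 1 and condition it on $\varphi\le b/\delta$. This event has probability at least $1-\delta$, and conditioning on it cannot increase the mean of $\varphi$. Since costs are nonnegative, the resulting candidate $y_C$ satisfies, given the earlier steps,

$$\mathbb E\,c_C(y_C)\le\frac{c_C(y_C^*)}{1-\delta},\qquad\mathbb E\,\varphi(y_C)\le b,\qquad\varphi(y_C)\le\frac{2\tau}{K\delta}\le\tau.$$

Obtain $y^j$ by substituting $y_C$ into $y^{j-1}$. By Proposition 6,

$$0\le\psi(y_C)\le\frac{3\tau}{K\delta},\qquad\mathbb E\,\psi(y_C)\le\psi^*+3\gamma\tau\le\frac{3\tau}K.$$

The increment $R(y^j)-R(y^{j-1})=\psi(y_C)-\psi^*$ therefore has conditional mean at most $3\gamma\tau$ and conditional variance at most $9\tau^2/(K^2\delta)$. Both bounds also hold after stopping.

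The centered increments are martingale differences. As $s\le8K$, their sum has variance at most $72\tau^2/(K\delta)=\delta^3\tau^2$. By Chebyshev's inequality, with probability at least $1-\delta$,

$$R(y^s)\le R(y^*)+24K\gamma\tau+\delta\tau<2\tau. \tag{10}$$

A stopped construction ends with risk above $2\tau$. Hence every cluster has been replaced whenever (10) holds.

No cost term involves two different clusters, so $\mathbb E\,c(y^s)\le c(y^*)/(1-\delta)$. Conditional on (10), the expected cost is at most $c(y^*)/(1-\delta)^2$. Some outcome satisfying (10) has at most this cost, and we take it as $y^\circ$. □

### 5.3. The effect of trimming

*Proof of Theorem 2.* The vertices of $M$ and the clusters $C_j$ partition $V$ into at most $12K$ parts, and $y^\circ$ is a candidate on each. We visit the top vertices of these parts from the leaves upward and modify the plan. We show by induction that its cost never increases and that its risk increases by at most $3\gamma\tau$ per visit. By (8) and Proposition 8, the risk then stays at most

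$$(1+2\delta+24K\gamma+36K\gamma)\tau=(1+3\delta)\tau<2\tau.$$

When we visit a top vertex $v$, the subtrees below its part already carry members of their lists. The current plan on $T_v$ therefore belongs to $\mathcal A(v)$.

Suppose that $v$ is not the root. By (4), this plan has $\hat EF_{T_v}\le3\tau$, so it is not discarded. Replace it by the member of $\mathcal L(v)$ with the same signature. The total cost does not increase, because $y_v$ is unchanged.

Apply Proposition 6 to the cluster $T_v$. Both plans have $EF_{T_v}\le4\tau$ by (4). Their signatures agree, so their values of $\varphi$ differ by at most $\kappa\theta\tau\le\gamma\tau$. Their added risks thus differ by at most $3\gamma\tau$, which completes the induction.

At the root, we obtain a member of $\mathcal A(v)$ with risk at most $(1+3\delta)\tau$. By (4), its empirical risk is at most $(1+4\delta)\tau$. The algorithm therefore returns a plan $y$ with

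$$c(y)\le c(y^*)/(1-\delta)^2\le(1+5\delta)\,c(y^*).$$

Finally, $\hat R(y)\le(1+4\delta)\tau$ and (4) give $R(y)\le(1+5\delta)\tau$. As $5\delta\le\varepsilon$, this proves (3). □

## 6. Continuous decisions and blending

In this section, $\xi\ge0$ is a monotone tree of fixed width, and the sample satisfies (4). Auxiliary vertices keep $y_v=+\infty$ and are left out of the notation.

**Corollary 9.** *Let $c(y)=\sum_vc_v(y_v)$, where each $c_v$ is nonnegative and nondecreasing on $\mathbb R_+$, with given rational values at zero and at the sampled values. Then (3) can be achieved, in the time of Theorem 2, against all $y^*\in\mathbb R^d_+$ with $\min\{R(y^*),\hat R(y^*)\}\le\tau$.*

*Proof.* Use the lists $Y_v=\{0,h_{v1},\dots,h_{vn}\}$. Rounding $y^*$ down to these lists does not increase its cost and does not change its empirical risk. That risk is at most $(1+2\theta)\tau$. By (4), the rounded plan satisfies (8), which is all that Section 5 requires. □

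**Example 1 (cont.)** Consider sizing the links of a tree network with independent nonnegative demands so that no link is overloaded with probability at least $1-\tau$. Corollary 9 gives a bicriteria approximation scheme for any tree, any demand distributions, and any nonnegative nondecreasing link costs. □

Now suppose that the sample is rational, and let $\mathcal Y(\tau)=\{y\in\mathbb R_+^d:\hat R(y)\le\tau\}$. This is the projection onto $y$ of the intersection of $d$ mixing sets with a cardinality constraint. Küçükyavuz (2012) gives a condition under which blending two rows cuts off a given point. The next result finds proportions for all rows at once. The right-hand side of the cut comes from our scheme rather than from a quantile of the blended row.

**Corollary 10.** *Given a rational point $\bar y\ge0$, one can do one of the following in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size:*

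*(i) find $\beta\ge0$ and $\beta_0$ such that $\beta^\top y\ge\beta_0$ is valid for $\mathcal Y(\tau)$ and violated by $\bar y$;*

*(ii) certify that $(1+2\varepsilon)\bar y\in\operatorname{conv}\mathcal Y((1+\varepsilon)\tau)$.*

*Proof.* We use the ellipsoid method with an approximate oracle (Grötschel et al., 1988, Carr and Vempala, 2002). Consider the system

$$\beta\ge0,\qquad(1+2\varepsilon)\beta^\top\bar y\le1,\qquad\beta^\top y\ge1\ \text{ for all }y\in\mathcal Y((1+\varepsilon)\tau)\cap\textstyle\prod_vY_v.$$

At a query $\beta$ that satisfies the first two conditions, apply Corollary 9 to the cost $\beta^\top y$, obtaining $y(\beta)$. If $\beta^\top y(\beta)\ge1$, then (i) holds with $\beta_0=1/(1+\varepsilon)$, and we stop. Otherwise $y(\beta)$ supplies a violated constraint.

If we never stop, the method produces polynomially many plans $y^j$ whose constraints already make the system infeasible. Then $(1+2\varepsilon)\bar y\in\operatorname{conv}\{y^j\}+\mathbb R^d_+$, because a separating hyperplane could otherwise be scaled to a solution of that subsystem. This gives (ii). □

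## 7. Lower bounds

We first show that the dependence on $1/\varepsilon$ cannot be polynomial, even for cumulative demands.

**Theorem 11.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm finds a plan with cost at most $1+\varepsilon$ times the optimum of (1) and risk at most $(1+\varepsilon)\tau$ in time polynomial in the input size, $1/\tau$ and $1/\varepsilon$. This holds for separable costs, lists of two values, and $\xi_t=D_1+\dots+D_t$ with explicitly given independent demands.*

*Proof.* We reduce from CLIQUE. Take a graph with vertices $1,\dots,N$ and edges numbered $N+1,\dots,d=N+q$. Let $2\le k\le N$ and $\ell=\binom k2\le q$.

Put $L_i=2d+2i$ for a vertex $i$, and $L_u=12d+2u$ for an edge $u$. Let $y_t=L_t-1+a_t$ with $a_t\in\{0,1\}$, so that every plan is increasing in $t$. The cost is $(q+1)\sum_ia_i+\sum_ua_u$.

Let $n_i$ be the number of incidences $i'\in u$ with $i'>i$, and put

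$$p=\frac1N,\qquad\omega=\frac1{8q^2},\qquad p_i=\frac p{1+\omega n_i}.$$

The demand $D_i$ takes the values $0,L_i$ with probabilities proportional to $1,p_i$. For $u=\{i,i'\}$, the demand $D_u$ takes the values $0,L_u-L_i,L_u-L_{i'}$ with probabilities proportional to $1,\omega,\omega$. The probability $P_0$ that all demands vanish is at least $e^{-5/4}>1/4$.

The outcomes with a nonzero demand are as follows.

- Two nonzero vertex demands, or two nonzero edge demands, always cause failure.
- A lone edge demand never causes failure.
- A lone vertex demand $L_i$ is met exactly when $a_i=1$.
- The pair $D_i=L_i$, $D_u=L_u-L_{i'}$ is met exactly when $a_i=1$ and either $i'>i$, or $i'=i$ and $a_u=1$.

Consequently,

$$1-R(y)=P_0\Big(1+2q\omega+p\sum_ia_i+\omega\sum_{u}\sum_{i\in u}p_ia_ia_u\Big). \tag{11}$$

Set $B=k(q+1)+\ell$ and $1-\tau=P_0\big(1+2q\omega+pk+\omega p(2\ell-\tfrac12)\big)$. As $p_i\ge p(1-2q\omega)$, a $k$-clique gives a plan of cost $B$ and risk at most $\tau$. Every plan has risk at least $P_0p_1p_2\ge1/(16N^2)$. We may thus assume that $\tau\ge1/(16N^2)$, since otherwise there is no clique.

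Suppose that there is no $k$-clique. A plan of cost at most $B$ selects at most $k$ vertices. If it selects exactly $k$, then it selects at most $\ell$ edges, and $\sum_u\sum_{i\in u}a_ia_u\le2\ell-1$. If it selects fewer, it loses at least $p$ in the linear term of (11), while the last term is at most $2q\omega p<p$. In both cases $R(y)\ge\tau+P_0\omega p/2$.

Take $\varepsilon=\omega p/10$. Then $\varepsilon B<1$ and $\varepsilon\tau<P_0\omega p/2$. Costs are integers, so the algorithm returns a plan of cost at most $B$ and risk at most $(1+\varepsilon)\tau$ exactly when a $k$-clique exists. Both conditions can be checked using (11). □

Next we show that a tree structure alone is not enough. In a regular graph, the *expansion* of a vertex set $S$ is the number of edges leaving $S$ divided by the sum of the degrees in $S$. The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) implies that, for some constant $\sigma\in(0,1/2]$, the following cases are NP-hard to distinguish in regular graphs on $d$ vertices:

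- some set of $\sigma d$ vertices has expansion at most $1/4$;
- every set of $\sigma d$ vertices has expansion at least $3/4$.

**Proposition 12.** *Under this hypothesis, there are constants $\varepsilon$ and $\tau$ for which it is NP-hard to find a plan with cost at most $1+\varepsilon$ times the optimum and risk at most $(1+\varepsilon)\tau$. This holds for scalar Markov chains without monotonicity. It also holds for trees with two-dimensional states whose maps are only assumed to be coordinatewise nondecreasing.*

*Proof.* We use the graph encoding of Luedtke et al. (2010). The equally likely scenarios are the incidence vectors of the $q$ edges. Let $Y_v=\{0,1\}$ and $c(y)=\sum_vy_v$. If $S=\{v:y_v=0\}$ has size $\sigma d$ and expansion $\Phi$, then $R(y)=\sigma(1+\Phi)$.

Put $\tau=5\sigma/4$ and $\varepsilon=\sigma/8$. In the first case, there is a feasible plan of cost $(1-\sigma)d$. In the second case, a plan of cost at most $(1+\varepsilon)(1-\sigma)d$ has $|S|\ge(\sigma-\varepsilon)d$. Each vertex meets a fraction $2/d$ of the edges, so this plan has risk at least $7\sigma/4-2\varepsilon>(1+\varepsilon)\tau$.

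To obtain a Markov chain, subtract $i/(q+1)$ from every coordinate of scenario $i$. The risks of binary plans do not change, and each coordinate now determines the next. For the last claim, copy the state $(i,-i)$ along a path of auxiliary vertices and attach the rows as leaves. These states form an antichain, on which every map is nondecreasing. □

## 8. Conclusion

For monotone trees of fixed width and admissible costs, a joint chance constraint can be optimized from samples with arbitrarily small relative losses in cost and risk. The only optimization subroutine is the linear relaxation of the mixing formulation, applied to subtrees with reweighted scenarios.

Our constants are far too large for direct implementation, and the best dependence on $\varepsilon$ is unknown. Two further questions remain. One is whether a polynomial scheme for all monotone trees can accommodate nonsubmodular edge costs, such as setups. The other is whether the loss in cost can be removed while the risk is still relaxed.
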